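# Convergence of Analytic-Center Preference Elicitation and the Role of the Query Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

A popular way to elicit a linear utility is to ask comparisons that cut the space of plausible weights through its analytic center, along the direction in which the logarithmic barrier is flattest. Zilberstein et al. (2026) use this heuristic for heart transplant allocation and append a sieving phase to obtain a guarantee. Whether such heuristics converge at all was recently listed as open. We ask what the choice of direction is worth. For $d$ attributes and target diameter $\epsilon$, we show that the flattest-direction rule converges for every stakeholder, within $\exp(O(d^2+d\sqrt{\log(1/\epsilon)}))$ queries. For a uniformly random stakeholder it needs only $O(d^3\log(d/\epsilon))$ queries in expectation, and its smoothed complexity is polynomial. The rule is nevertheless fragile. For every fixed $\eta>0$, an implementation that minimizes curvature to within a factor $1+\eta$ can need $\exp(\Omega(d^{1/4}))$ queries to reach constant accuracy with a truthful stakeholder. Finally, ignoring curvature and cutting in a random direction takes $O(d\log(d/\epsilon))$ queries with high probability for every stakeholder, which is optimal for $\epsilon\le d^{-2}$.

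## 1 Introduction

Before a policy can be optimized on behalf of stakeholders, their tradeoffs among its objectives must be learned. People answer only so many questions, so the way each question is chosen matters.

A long-standing approach maintains the polytope of weights consistent with past answers and asks a comparison that cuts it through its *analytic center* (Toubia et al., 2003, 2004). Zilberstein et al. (2026) take the normal of the cut to be the direction of least curvature of the logarithmic barrier. This method performs well in their experiments, but they have only an *ex post* certificate for it. They therefore stop it after a fixed budget and switch to a sieve over an exponentially large cover of the sphere. Wei et al. (2026) likewise describe the convergence of the polyhedral method as open, and obtain guarantees by replacing both its center and its directions.

The optimization literature does not fill this gap. There, an oracle picks the normal of each cut, and the theory bounds how long the polytope can contain a ball. In elicitation, the algorithm picks the normal and the stakeholder picks only the side. Moreover, the polytope must become small in *every* direction. This raises a question with no counterpart in optimization.

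> When every query cuts through the analytic center, what is gained by choosing the flattest direction?

### 1.1 Our contributions

We first show that a nearly flattest direction does not ensure efficiency (Theorem 3). The center gives almost no weight to attributes that have not been asked about, so the barrier is steep along them and they are neglected further. Each new attribute then costs a number of queries that scales with the number already asked.

We then give what are, to our knowledge, the first *ex ante* guarantees for the flattest-direction rule. It converges for every sequence of responses (Theorem 4). The same proof answers the question of Wei et al. (2026) affirmatively whenever the normals stay bounded away from perpendicular to the longest axis of the barrier's ellipsoid (Corollary 5). Under any prior with a Lipschitz log-density, the expected number of queries is logarithmic in $1/\epsilon$ and polynomial in the other parameters (Theorem 6). Finally, we show that random directions attain the optimal rate for every stakeholder (Theorem 7).

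| Direction | Stakeholder | Queries to reach diameter $\epsilon$ |
|---|---|---|
| Some rule within $1+\eta$ of flattest | Worst case | At least $\exp(\Omega((\eta^5d)^{1/4}))-d$ |
| Flattest, or within a factor 2 | Every | $\exp(O(d^2+d\sqrt{\log(1/\epsilon)}))$ |
| Flattest, or within a factor 2 | Uniformly random | $O(d^3\log(d/\epsilon))$ in expectation |
| Gaussian | Every | $O(d\log(d/\epsilon))$ with high probability |

> The cutting plane phase converges without a sieve. With random directions, it is also query-optimal.

### 1.2 Related work

The hybrid algorithm of Zilberstein et al. (2026) builds on the sieve of Cohen-Addad et al. (2025). Beyond its warm start, it asks $O(d^2\log^2(1/\epsilon)\log(d\log(1/\epsilon)))$ queries in expectation. The method of Wei et al. (2026) makes $d-1$ orthogonal cuts through the center of the minimum enclosing ball, which gives $O(d^2\log(1/\epsilon))$ queries. Theorem 7 improves the dependence on $d$ in both bounds from quadratic to nearly linear. It matches the attribute-wise binary search of Ge et al. (2024), so its novelty is that the ordinary analytic center attains this rate.

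For convex feasibility, Atkinson and Vaidya (1995) obtain a polynomial analytic center method by discarding cuts. When all cuts are kept, as they are here, Goffin et al. (1996) show that a ball of radius $\epsilon$ survives $\widetilde O(d^2/\epsilon^2)$ cuts; see also Nesterov (1995). We borrow two tools from this literature: the potential inequality of Ye (1992), and the use of a determinant to bound the widths of cuts. Our comparison of worst-case and perturbed inputs follows Spielman and Teng (2004).

## 2 Weight spaces and direction rules

Let $d\ge2$ and $\epsilon\in(0,1)$. Norms are Euclidean unless marked, and logarithms are natural unless marked. A stakeholder has a weight vector $w^*$ in $\mathcal W=\{w\in\mathbb R^d_{\ge0}\mid \mathbf 1^\top w=1\}$.

After $t$ queries, the algorithm holds a list $\mathcal L_t$ of $m_t=d+t$ linear forms: the $d$ coordinates, followed by the cuts $\ell_0,\dots,\ell_{t-1}$. The weight space and its barrier are
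$$\mathcal W_t=\{w\in\mathcal W\mid \ell(w)\ge0\ \ \forall \ell\in\mathcal L_t\},\qquad \Phi_t(w)=-\sum_{\ell\in\mathcal L_t}\log\ell(w).$$
The analytic center $x_t$ minimizes $\Phi_t$ over $\mathcal W_t$, and $H_t=\nabla^2\Phi_t(x_t)$. The *Dikin ellipsoid* is $\{v\mid\mathbf 1^\top v=0,\ v^\top H_tv\le1\}$.

A *direction rule* uses the past responses to choose a nonzero $q_t\perp x_t$. The stakeholder compares two profiles whose difference is parallel to $q_t$. The response selects $a_t\in\{q_t,-q_t\}$ with $\langle a_t,w^*\rangle\ge0$, and the algorithm adds the cut
$$\ell_t(w)=\langle a_t+\delta\mathbf 1,w\rangle .$$
Here $\delta\ge0$ is the constraint slack. Except in Theorem 7, we take $\delta=0$ and $\|q_t\|=1$.

This is the noiseless model of Zilberstein et al. (2026), except that we record a tie as a weak inequality rather than an equation. For a deterministic rule, ties occur only on a null set of stakeholders. We write $\tau(\epsilon)$ for the first $t$ with $\operatorname{diam}(\mathcal W_t)\le\epsilon$.

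### 2.1 Accurate and wide rules

The half-width of the Dikin ellipsoid along the query is $r_t=(q_t^\top H_t^{-1}q_t)^{1/2}$.

**Definition 1.** A rule is *$\eta$-accurate* if it always satisfies
$$q_t^\top H_tq_t\le(1+\eta)\min\{z^\top H_tz\mid \|z\|=1,\ z\perp x_t\}.$$
For $\alpha\in(0,1]$, a rule is *$\alpha$-wide* if it always satisfies $r_t\ge\alpha\operatorname{diam}(\mathcal W_t)/m_t$.

The rule of Zilberstein et al. (2026) is the case $\eta=0$. Our guarantees for it use only wideness.

**Lemma 2 (Standard rules are wide).** *An $\eta$-accurate rule with $\eta\le1$ is $1/(8\sqrt d)$-wide. If the normal of each cut within the hyperplane $\mathbf 1^\top w=1$ makes an angle at most $\varphi<\pi/2$ with a longest axis of the Dikin ellipsoid, then the rule is $\cos\varphi/(2\sqrt d)$-wide.*

All proofs are in Appendix B.

### 2.2 A motivating lower bound

One might hope that every accurate rule is efficient. This fails even at constant accuracy.

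**Theorem 3 (Lower bound for accurate rules).** *There is a constant $c>0$ with the following property. For every $d$ and $\eta\in(0,1]$, there are a deterministic $\eta$-accurate rule and a nonempty open set of stakeholders $w^*\in\mathcal W$ for which*
$$\operatorname{diam}(\mathcal W_t)\ge1\quad\text{and}\quad\|x_t-w^*\|\ge0.9\qquad\text{whenever } d+t\le\exp\big(c(\eta^5d)^{1/4}\big).$$

The bound is superpolynomial even for a vanishing tolerance such as $\eta=d^{-1/6}$. The rule is a natural one: it brings a new attribute into the questionnaire only when $\eta$-accuracy requires it. The stakeholders are those with nearly lexicographic priorities.

## 3 Eliciting linear preferences with analytic centers

We give three positive results. Each uses Ye's inequality, which says that a surviving weight vector is, on geometric average, within about $r_t$ of the $t$-th cut.

### 3.1 A convergence guarantee for every stakeholder

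Wideness permits cuts whose depth is only a $1/t$ fraction of the diameter. The classical analysis shows only that $r_t$ is typically $\widetilde O(t^{-1/2})$, which is compatible with a diameter that never shrinks. We rule this out.

**Theorem 4 (Worst-case query complexity).** *For every $\alpha$-wide rule and every sequence of responses,*
$$\tau(\epsilon)\le\exp\Big(O\big(d^2+d\sqrt{\log(1/(\alpha\epsilon))}\big)\Big).$$

The proof sets two estimates against each other. While the diameter exceeds $\epsilon$, Helly's theorem shows that the weight space is at worst polynomially thin in $t$. Ye's inequality, applied at every time, forces it to become superpolynomially thin.

For fixed $d$, the bound is $\epsilon^{-o(1)}$. For fixed $\epsilon$ and $\eta\in(0,1]$, Theorems 3 and 4 show that the worst case over $\eta$-accurate rules is $\exp(d^{\Theta(1)})$. Convergence does not depend on starting from the simplex.

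**Corollary 5 (Convergence of the polyhedral method).** *Start from any full-dimensional polytope in $\mathbb R^{d-1}$. Suppose that each cut passes through the analytic center and that its normal makes an angle at most $\varphi<\pi/2$ with a longest axis of the Dikin ellipsoid. Then the polytopes converge to a point. Their diameters are $\exp(-\Omega(\log^2t))$ as $t\to\infty$, with constants depending on $\varphi$ and the initial inequalities.*

### 3.2 A polynomial bound for typical stakeholders

A slow run requires many cuts that pass unusually close to $w^*$. A rule cannot arrange this when $w^*$ is random.

**Theorem 6 (Average-case and smoothed query complexity).** *Let $w^*$ have a density on $\mathcal W$ whose logarithm is $\Lambda$-Lipschitz. For every $\alpha$-wide rule,*
$$\mathbb E[\tau(\epsilon)]=O\Big(d\,(d+\Lambda)^2\log\frac{d+\Lambda}{\alpha\epsilon}\Big).$$

The rule need not know the prior. Taking $\Lambda=0$ gives $O(d^3\log(d/\epsilon))$ for the flattest-direction rule and a uniformly random stakeholder. Taking $\Lambda=\sqrt2/\sigma^2$ covers an arbitrary stakeholder perturbed by Gaussian noise of standard deviation $\sigma$, conditioned on $\mathcal W$.

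### 3.3 A query-optimal randomized rule

To obtain efficiency for every stakeholder, we move the randomness from the prior into the queries.

**Algorithm 1 (Random-direction elicitation).**

1. Set $T=\lceil C d\log(d/\epsilon)\rceil$ for a large absolute constant $C$, and set $\delta=\epsilon/T^3$.
2. For $t=0,\dots,T-1$, draw $g_t\sim N(0,I_d)$, query $q_t=g_t-\langle g_t,x_t\rangle\mathbf 1$, and add the resulting cut.
3. Return $x_T$ and the certificate $\operatorname{diam}(\mathcal W_T)$.

**Theorem 7 (Query complexity of Algorithm 1).** *For every $w^*\in\mathcal W$, with probability at least $1-e^{-d}$,*
$$\|x_T-w^*\|\le\operatorname{diam}(\mathcal W_T)\le\epsilon .$$

Once a large multiple of $d$ centers have come within distance $\rho$ of $w^*$, their cuts make the barrier steep throughout that neighborhood. Further cuts made at that scale typically miss $w^*$ by much more than $r_t$. Ye's inequality allows few such cuts, so the center must move on to the next scale.

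The rate is optimal by the usual packing argument. The simplex contains a ball of radius $1/d$, and hence at least $(d\epsilon)^{-(d-1)}$ points at pairwise distances above $\epsilon$. Each of the at most $3^T$ transcripts can certify at most one of them. Thus, for $\epsilon\le d^{-2}$, constant success probability requires $\Omega(d\log(d/\epsilon))$ queries.

## 4 Conclusions

We studied how the query direction affects analytic-center elicitation. The flattest direction always converges and is efficient for typical stakeholders, but a small tolerance in computing it permits superpolynomial stalls. A random direction is optimal for every stakeholder.

Our lower bound requires $\eta>0$, so we do not settle whether the exactly flattest direction is polynomial in the worst case. We also do not know whether the factor $d^3$ in Theorem 6 is necessary. Our results assume truthful responses, and the constants are too large to predict performance with six attributes.

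## Appendix A. Additional background on analytic centers

We use three classical facts.

- **Helly's theorem.** Finitely many convex sets in $\mathbb R^{d-1}$ have a common point if every $d$ of them do.
- **The Minkowski–Radon inequality.** If an affine function is nonnegative on a convex body in $\mathbb R^{d-1}$, its value at the centroid is at least $1/d$ times its maximum.
- **Gaussian singular values** (Davidson and Szarek, 2001). Consider an $n\times p$ standard Gaussian matrix with $n\ge p$, and let $s\ge0$. Each of the events $s_{\max}>\sqrt n+\sqrt p+s$ and $s_{\min}<\sqrt n-\sqrt p-s$ has probability at most $e^{-s^2/2}$.

The next two lemmas are versions of standard facts (Ye, 1992; Goffin et al., 1996), and hold for all $\delta\ge0$. Write $\|z\|_t^2=z^\top H_tz=\sum_{\ell\in\mathcal L_t}\ell(z)^2/\ell(x_t)^2$. Let $R_t$ be the longest semi-axis of the Dikin ellipsoid.

**Lemma A.1 (Geometry of the center).** *For every $z\in\mathbb R^d$,*
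$$z^\top H_tx_t=\sum_{\ell\in\mathcal L_t}\frac{\ell(z)}{\ell(x_t)}=m_t\,\mathbf 1^\top z.\tag{1}$$
*Every $y\in\mathcal W_t$ satisfies $\|y\|_t\le m_t$, and $\operatorname{diam}(\mathcal W_t)\le2m_tR_t$. The maximum of $\langle a_t,\cdot\rangle$ over the Dikin ellipsoid is $r_t$, and the translate of this ellipsoid by $x_t$ lies in $\mathcal W_t$.*

*Proof.* By optimality of $x_t$, the sum in (1) is a multiple of $\mathbf 1^\top z$. Taking $z=x_t$ identifies the multiple.

For $y\in\mathcal W_t$, the ratios $\ell(y)/\ell(x_t)$ are nonnegative and sum to $m_t$. So $\|y\|_t\le m_t$ and $\|y-x_t\|_t^2=\|y\|_t^2-m_t\le m_t^2$, which gives the diameter bound.

The maximum of $\langle a_t,v\rangle$ subject to $\|v\|_t\le1$ is $r_t$, attained at $v=H_t^{-1}a_t/r_t$. By (1) and $a_t\perp x_t$, this vector has $\mathbf 1^\top v=0$. Finally, $\|v\|_t\le1$ implies $|\ell(v)|\le\ell(x_t)$ for every $\ell\in\mathcal L_t$. ∎

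**Lemma A.2 (Potential inequalities).** *Let $P_t=e^{-\Phi_t(x_t)}$, so that $P_0=d^{-d}$. For $y\in\mathcal W_t$,*
$$\prod_{\ell\in\mathcal L_t}\ell(y)\le P_0\prod_{i<t}(r_i+\delta).\tag{2}$$
*Let $\psi(u)=u-1-\log u\ge0$. For $s\le t$,*
$$\sum_{\ell\in\mathcal L_s}\psi\Big(\frac{\ell(x_t)}{\ell(x_s)}\Big)\le(t-s)\log(em_t).\tag{3}$$

*Proof.* For (2), it suffices to show $P_{i+1}\le(r_i+\delta)P_i$. Put $u_\ell=\ell(x_{i+1})/\ell(x_i)-1$ for $\ell\in\mathcal L_i$, and let $\rho=\|u\|=\|x_{i+1}-x_i\|_i$. By (1), $\sum u_\ell=0$. The function
$$\frac{u-\log(1+u)}{u^2}=\int_0^1\frac{s\,ds}{1+su}$$
is decreasing, and $u_\ell\le\rho$. Hence $\sum\log(1+u_\ell)\le\log(1+\rho)-\rho$. Also, $\ell_i(x_{i+1})\le r_i\rho+\delta$. The claim follows because both $(1+\rho)e^{-\rho}$ and $\rho(1+\rho)e^{-\rho}$ are at most $1$.

For (3), let $s\le i<t$. Evaluating the product of the forms in $\mathcal L_{i+1}$ at $(m_ix_i+x_t)/(m_i+1)$ gives $P_{i+1}\ge P_i\,\ell_i(x_t)/(em_{i+1})$. Multiplying over $i$ gives $\Phi_s(x_t)-\Phi_s(x_s)\le(t-s)\log(em_t)$. By (1), the left side equals the sum in (3). ∎

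## Appendix B. Omitted proofs

### B.1 Proof of Lemma 2

Write $x=x_t$, $m=m_t$, and $D=\operatorname{diam}(\mathcal W_t)$. Choose $y\in\mathcal W_t$ with $\|y-x\|\ge D/2$. Let $z=y-\beta x$, where $\beta=\langle y,x\rangle/\|x\|^2\in[0,\sqrt d]$. Then $z\perp x$, and Lemma A.1 gives
$$\|z\|_t^2=\|y\|_t^2-2\beta m+\beta^2m\le2m^2 .$$
Since $y-x=z-(\mathbf 1^\top z)x$, we have $D/2\le2\sqrt d\,\|z\|$. The minimum curvature is therefore at most $32dm^2/D^2$. By Cauchy–Schwarz, $r_t^2\ge1/\|q_t\|_t^2\ge D^2/(64dm^2)$.

For the second claim, write $q_t=p+\kappa\mathbf 1$ with $p\perp\mathbf 1$. From $q_t\perp x$ we get $\kappa=-\langle p,x-\mathbf 1/d\rangle$. So $\kappa^2\le(1-1/d)\|p\|^2$, and $1=\|p\|^2+d\kappa^2\le d\|p\|^2$. Lemma A.1 now gives $r_t\ge R_t\|p\|\cos\varphi\ge D\cos\varphi/(2m\sqrt d)$. ∎

### B.2 Proof of Theorem 3

We may assume that $\eta^5d$ exceeds a large constant, since otherwise the claim is vacuous for small $c$. Take any $w^*\in\mathcal W$ with positive coordinates such that
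$$w^*_1+\dots+w^*_{j-1}<\frac{\eta}{100}\,w^*_j\qquad\text{for all }j\ge2 .$$

**The rule.** Let $\lambda_t(j)$ be the minimum of $\|z\|_t^2$ over unit vectors $z\perp x_t$ supported in $[j]$. Let $S=\lfloor\eta^2d/101\rfloor$. The rule keeps a counter $j$, initially $d-S$. Before each query, it increments $j$ as long as $\lambda_t(j)>(1+\eta)\lambda_t(d)$. It then queries a minimizer for $\lambda_t(j)$. This rule is $\eta$-accurate.

**Neglected attributes.** Suppose that the counter is $j$ at time $t$, and write $x=x_t$ and $m=m_t$. All cuts are supported in $[j]$, so (1) with $z=e_k$ gives
$$x_k=1/m\qquad\text{for all }k>j.\tag{4}$$
Hence $H_t$ is block diagonal, with block $m^2I$ outside $[j]$.

Let $u$ agree with $x$ on $[j]$ and vanish elsewhere. Put $b=u/\|u\|$ and $n=j+t$. Then $\|u\|_1=n/m$ and $\|u\|_t^2=n$. It follows that $\|u\|\ge n/(m\sqrt j)\ge\sqrt n/m$, and so
$$\|b\|_t\le m,\qquad \|u\|\ge\frac{\sqrt j}{d}\ge\frac{0.99}{\sqrt d},\qquad \xi:=\frac{\|x-u\|}{\|u\|}\le\sqrt{\frac{S}{d-S}}\le\frac\eta{10}.$$

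Decompose a unit vector $z\perp x$ as $z=p+\kappa b+o$, where $p\perp b$ is supported in $[j]$ and $o$ is supported outside $[j]$. Orthogonality to $x$ gives $|\kappa|\le\xi\|o\|$. Therefore
$$\|z\|_t^2\ge\|p\|_t^2-2\xi m\|o\|\,\|p\|_t+m^2\|o\|^2\ge(1-\xi)\big(\|p\|_t^2+m^2\|o\|^2\big).$$
Since $p\perp x$ and $\|p\|^2+\|o\|^2\ge1-\xi^2$, we obtain
$$\lambda_t(d)\ge(1-0.11\eta)\min\{\lambda_t(j),m^2\}.\tag{5}$$

**Attribute $j$ has substantial weight when the counter leaves it.** Suppose that the counter leaves $j$ at time $t$. Since $(1+\eta)(1-0.11\eta)\ge1+0.75\eta$, inequality (5) forces $\lambda_t(j)>(1+0.75\eta)m^2$.

Let $y\in\mathcal W$ be the restriction of $w^*$ to $[j]$, rescaled to sum to one. The cuts are homogeneous and supported in $[j]$, so $y\in\mathcal W_t$. Also, $y_j\ge1-\eta/100$. Put $\gamma=\langle y,b\rangle\ge0$ and $z=y-\gamma b$. This vector is supported in $[j]$ and orthogonal to $x$.

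Every form in $\mathcal L_t$ is nonnegative at both $y$ and $b$, so $y^\top H_tb\ge0$. Thus $\|z\|_t^2\le m^2(1+\gamma^2)$, while $\|z\|^2\ge1-\eta/50-\gamma^2$. Consequently,
$$(1+0.75\eta)(1-\eta/50-\gamma^2)\le1+\gamma^2 .$$
This gives $2.75\gamma^2\ge0.715\eta$, so $\gamma\ge\sqrt\eta/2$. Hence $b_j\ge\gamma-\eta/100\ge0.49\sqrt\eta$, and
$$x_j=b_j\|u\|\ge\mu:=\tfrac13\sqrt{\eta/d}.\tag{6}$$

**Counting queries.** Until the counter leaves $d-1$, the weight space contains both $e_d$ and the rescaled restriction of $w^*$ to $[d-1]$. Its diameter is then at least $1$. The last coordinate of the center is at most $1/d$ by (4), whereas $w^*_d\ge0.99$. So both conclusions hold during this period, and we are done if it never ends.

Otherwise, let $M$ be the value of $m_t$ when it ends. For $d-S<j\le d-1$, let $s\le t$ be the times at which the counter leaves $j-1$ and $j$. By (4) and (6), coordinate $j$ of the center is $1/m_s$ at time $s$ and at least $\mu$ at time $t$. We have $\mu m_s\ge\sqrt{\eta d}/3\ge6$, and $\psi(u)\ge u/2$ for $u\ge6$. Keeping only this coordinate in (3) yields
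$$m_t\ge m_s\Big(1+\frac{\mu}{2\log(eM)}\Big).$$
Multiplying over the $S-1$ values of $j$ gives $\log M\ge(S-1)\mu/(4\log(eM))$. Therefore $\log^2(eM)=\Omega(\eta^{5/2}\sqrt d)$. ∎

### B.3 Proofs of Theorem 4 and Corollary 5

*Proof of Theorem 4.* Let $T\ge d^3$ satisfy $\operatorname{diam}(\mathcal W_T)>\epsilon$. Then $r_i\ge\rho:=\alpha\epsilon/(2T)$ for all $i<T$.

**The weight space is not too thin.** We claim that some $y\in\mathcal W$ satisfies $\ell(y)\ge\beta:=(\rho/3)^d$ for all $\ell\in\mathcal L_T$.

Each form has a *witness*: a point of $\mathcal W$ at which it is at least $\rho$ and all earlier forms are nonnegative. For a coordinate, take the corresponding vertex. For a cut, use the last assertion of Lemma A.1. Every form is also at least $-1$ on $\mathcal W$.

Take any $d$ forms in chronological order, with witnesses $y_1,\dots,y_d$. Define
$$z_1=y_1,\qquad z_k=(1-\rho/3)\,y_k+(\rho/3)\,z_{k-1}.$$
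At $z_k$, the $k$-th form is at least $(1-\rho/3)\rho-\rho/3\ge\rho/3$. Each earlier form is at least $\rho/3$ times its value at $z_{k-1}$. So all $d$ forms are at least $\beta$ at $z_d$. Helly's theorem, applied to the sets $\{y\in\mathcal W\mid\ell(y)\ge\beta\}$, proves the claim.

We identify forms with their coefficient vectors. For $t\le T$, define
$$s_t(\ell)=\max_{\mathcal W_t}\ell,\qquad V_t=\sum_{\ell\in\mathcal L_t}\frac{\ell\ell^\top}{s_t(\ell)^2},\qquad D_t=\log\det V_t .$$
Then $I=V_0\preceq V_1\preceq\cdots$ and $V_t\preceq H_t$. The claim gives $\operatorname{tr}V_T\le2T/\beta^2$, so
$$D_T\le d\log(2T)+2d^2\log\frac{6T}{\alpha\epsilon}.\tag{7}$$

**The determinant grows superpolynomially.** Fix $1\le t\le T$. At the centroid of $\mathcal W_t$, each $\ell\in\mathcal L_t$ is at least $s_t(\ell)/d$. The coordinate forms contribute a diagonal matrix to $V_t$, so $\prod_{\ell\in\mathcal L_0}s_t(\ell)^{-2}\le e^{D_t}$. Applying (2) at the centroid and squaring gives
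$$\prod_{i<t}\frac{r_i^2}{s_t(\ell_i)^2}\ge d^{-2t}e^{-D_t}.$$

For $i<t$, the relation $V_i\preceq V_t$ implies $V_t\preceq e^{D_t-D_i}V_i$. Hence
$$r_i^2\le a_i^\top V_i^{-1}a_i\le e^{D_t-D_i}\,a_i^\top V_t^{-1}a_i .$$
The $t$ numbers $a_i^\top V_t^{-1}a_i/s_t(\ell_i)^2$ sum to at most $\operatorname{tr}(V_t^{-1}V_t)=d$, so their product is at most $(d/t)^t$. Combining these estimates,
$$(t+1)D_t-\sum_{i<t}D_i\ge t\log(t/d^3).\tag{8}$$

Let $A_t=\frac1{t+1}\sum_{i<t}D_i\ge0$. For $t\ge d^3\ge8$, inequality (8) gives
$$A_{t+1}-A_t=\frac{D_t-A_t}{t+2}\ge\frac{t\log(t/d^3)}{(t+1)(t+2)}\ge\frac{\log(t/d^3)}{2t}.$$
Summing over $d^3\le t\le T$ yields $D_T\ge A_{T+1}\ge\frac18\log^2(T/d^3)$. Together with (7), this is a quadratic inequality in $\log T$. It implies $\log T=O\big(d^2+d\sqrt{\log(1/(\alpha\epsilon))}\big)$. ∎

*Proof of Corollary 5.* Identify $\mathbb R^{d-1}$ isometrically with the hyperplane $\mathbf 1^\top w=1$. Write the $m_0$ initial inequalities as linear forms, and put $m_t=m_0+t$. Lemmas A.1 and A.2 hold with the same proofs and a different $P_0$. Since the centers are bounded, the proof of Lemma 2 shows that the rule is $\alpha$-wide for a constant $\alpha>0$.

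Rescale all forms by a constant so that they lie in $[-1,1]$ on the initial polytope. For large $T$, every initial form has a witness. The Helly argument then gives $D_T=O(\log(T/\epsilon))$ whenever $\operatorname{diam}(\mathcal W_T)>\epsilon$, where now $D_t=\log(\det V_t/\det V_0)$.

Each initial form satisfies $s_t(\ell)^2\ge\ell^\top V_t^{-1}\ell\ge e^{-D_t}\ell^\top V_0^{-1}\ell$. So (8) becomes
$$(t+m_0)D_t-\sum_{i<t}D_i\ge t\log(t/d^3)-O(1).$$
The same summation with $A_t=\frac1{t+m_0}\sum_{i<t}D_i$ gives $D_T=\Omega(\log^2T)$. Hence $\log(1/\epsilon)=\Omega(\log^2T)$. ∎

### B.4 Proof of Theorem 6

Let $\Gamma=d+\Lambda$. We begin with an anti-concentration bound.

**Lemma B.1.** *Let $K\subseteq\mathcal W$ be a convex body of dimension $d-1$. Let $\ell$ be a nonzero linear form that vanishes somewhere on $K$, and put $B=\max_K|\ell|$. Then*
$$\mathbb E\Big[\log\frac{B}{|\ell(w^*)|}\ \Big|\ w^*\in K\Big]\le\log(60\Gamma).$$

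*Proof.* Let $f$ be the conditional density of $\ell(w^*)$, and fix a level $s$. The interval $\ell(K)$ has length at least $B$, so some $y\in K$ has $|\ell(y)-s|\ge B/2$.

For $0\le\kappa\le1/(2\Gamma)$, the map $w\mapsto(1-\kappa)w+\kappa y$ sends the slice of $K$ at level $s$ into the slice at level $s+\kappa(\ell(y)-s)$. It multiplies slice volume by $(1-\kappa)^{d-2}\ge e^{-2\kappa d}$, and the prior density by at least $e^{-2\kappa\Lambda}$. So $f\ge f(s)/e$ on an interval of length at least $B/(4\Gamma)$, and $f(s)\le4e\Gamma/B$.

Thus $|\ell(w^*)|\le uB$ has conditional probability at most $8e\Gamma u$. Integrating this tail bounds the expectation by $1+\log(8e\Gamma)\le\log(60\Gamma)$. ∎

*Proof of Theorem 6.* By conditioning on its randomness, we may assume that the rule is deterministic. Fix an integer $n$, and let $\nu=\min\{\tau(\epsilon),n\}$ and $N=\mathbb E[\nu]$. We may assume $N\ge d\log(60\Gamma)$. Let $B_i=\max_{w\in\mathcal W_i}|\langle q_i,w\rangle|$, which is at least $r_i$ by Lemma A.1.

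Applying (2) with $y=w^*$ and $t=\nu$ gives
$$\sum_{i<\nu}\log\frac{B_i}{r_i}\le\sum_{i<\nu}\log\frac{B_i}{|\langle q_i,w^*\rangle|}+\sum_{k=1}^d\log\frac1{w_k^*}.$$
The first $i$ responses determine $q_i$, $B_i$, and the event $\{i<\nu\}$. Given these responses, $w^*$ follows the prior conditioned on $\mathcal W_i$. So Lemma B.1 applies to every term on the right, and
$$\mathbb E\sum_{i<\nu}\log\frac{B_i}{r_i}\le(N+d)\log(60\Gamma)\le N\log(170\Gamma).\tag{9}$$

Next, let $U_t=I+\sum_{i<t}a_ia_i^\top/B_i^2$. Since $U_i\preceq H_i$, the matrix determinant lemma gives $\det U_{i+1}\ge(1+r_i^2/B_i^2)\det U_i$. For $i<\nu$, wideness gives $B_i\ge\alpha\epsilon/m_i$, so $\operatorname{tr}U_\nu\le(d+\nu)^3/(\alpha\epsilon)^2$. Taking expectations and using concavity of the logarithm,
$$\mathbb E\sum_{i<\nu}\log\Big(1+\frac{r_i^2}{B_i^2}\Big)\le3d\log\frac{d+N}{\alpha\epsilon}.\tag{10}$$

The function $u\mapsto\log(1+e^{-2u})$ is convex and decreasing. Apply Jensen's inequality to the average $\frac1N\mathbb E\sum_{i<\nu}$, with $u=\log(B_i/r_i)$. By (9) and (10),
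$$N\log\big(1+(170\Gamma)^{-2}\big)\le3d\log\frac{d+N}{\alpha\epsilon}.$$
Hence $N=O(d\Gamma^2\log(\Gamma/(\alpha\epsilon)))$, uniformly in $n$. Monotone convergence completes the proof. ∎

### B.5 Proof of Theorem 7

On $\mathcal W$, the cuts are $\ell_t(w)=\pm\langle g_t,w-x_t\rangle+\delta$. Let $\Delta_t=\|w^*-x_t\|$, and let $Z_t$ be the component of $g_t$ along $w^*-x_t$ (along $e_1$ if $\Delta_t=0$). Given the past, $Z_t$ is standard normal. We have
$$\ell_t(w^*)=|Z_t|\Delta_t+\delta,\qquad r_t\le R_t\|g_t\|,\qquad R_t\le1,$$
where the last bound holds because $H_t\succeq I$.

Let $k=100c_1d$, where $c_1$ is a positive integer constant fixed below. We take $C$ large enough that $T\ge k$. Define the scales $\rho_j=2^{1-j}$ for $0\le j\le J:=\lceil\log_2(120T/\epsilon)\rceil$, and put $L=\log(2T/\delta)$. Then
$$\rho_J\le\frac{\epsilon}{60T},\qquad\delta\le\frac{\rho_J}{\sqrt k},\qquad(J+1)\log2\le L .$$

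**Batches.** For each $j$, split the times $t$ with $\Delta_t\le\rho_j$ into consecutive batches of $k$. Let $G$ be the matrix whose rows are the vectors $g_t$ of a complete batch. Call the batch *good* if:

- $s_{\max}(G)\le2\sqrt k$;
- its values $Z_t$ satisfy $\sum Z_t^2\le4k$;
- every submatrix formed by $0.99k$ rows of $G$ has $s_{\min}\ge\sqrt k/3$.

Whether $t$ joins a batch is decided before $g_t$ is drawn. So, given the past at the start of a batch, its rows are independent standard Gaussian vectors and its values $Z_t$ are independent standard normals. (For this calculation, pad an unfinished batch with fresh draws.)

Apply the singular value bound with $s=\sqrt k/2$, and take a union bound over the at most $(100e)^{k/100}\le e^{0.06k}$ submatrices. The conditional probability that a batch is complete and bad is at most $p=3e^{-k/20}$.

**A good batch makes the barrier steep.** We claim that if a good batch at scale $j$ ends before time $t$, and $\Delta_t\le\rho_j$, then
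$$R_t\le150\rho_j/\sqrt k.\tag{11}$$
For $i$ in the batch, $\ell_i(x_t)\le|\langle g_i,x_t-w^*\rangle|+|Z_i|\rho_j+\delta$. The vector of these $k$ slacks therefore has norm at most $5\sqrt k\rho_j$. So at least $0.99k$ of them are at most $50\rho_j$. For $v\perp\mathbf 1$ we have $\ell_i(v)=\pm\langle g_i,v\rangle$. Those rows alone give $\|v\|_t\ge(\sqrt k/3)\|v\|/(50\rho_j)$, which proves (11).

**The good event.** Let $I_j$ consist of the times at scale $j$ up to the end of its first good batch, or all such times if there is no good batch. Let $b_j$ count the complete bad batches in $I_j$. Then $|I_j|\le k(b_j+1)$ and $\Pr[b_j\ge s]\le p^s$, so $\mathbb E[b_j]\le2p$. By Markov's inequality and a union bound, with probability at least $1-4p$,
$$|I_0|\le k,\qquad|I_J|\le k,\qquad\sum_j|I_j|\le2k(J+1).\tag{12}$$

Define $Y_t=\log((150\|g_t\|+1)/|Z_t|)\ge0$. By rotation invariance, these variables are independent and identically distributed. Hölder's inequality gives
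$$\mathbb E\,e^{Y_t/2}\le\big(\mathbb E(150\|g_t\|+1)^2\big)^{1/4}\big(\mathbb E|Z_t|^{-2/3}\big)^{3/4}=O(d^{1/4}).$$
By Markov's inequality and the Gaussian norm bound, there is an absolute constant $C_0$ such that, with probability at least $1-2e^{-T}$,
$$\sum_{t<T}Y_t\le T\log(C_0\sqrt d),\qquad\max_{t<T}\|g_t\|\le T.\tag{13}$$
The total failure probability is at most $4p+2e^{-T}\le e^{-d}$.

Assume (12) and (13), and suppose that $\operatorname{diam}(\mathcal W_T)>\epsilon$. We derive incompatible bounds on
$$\Sigma=\sum_{t<T}\log\frac{\ell_t(w^*)}{r_t+\delta}.$$

**An upper bound on $\Sigma$.** Let $\theta=\delta/(2T)$ and $y=(1-\theta)w^*+\theta\mathbf 1/d$. Then $\ell_t(y)\ge\ell_t(w^*)-\theta T\ge\ell_t(w^*)/2$, and every coordinate of $y$ is at least $\theta/d$. Thus (2) gives
$$\Sigma\le T\log2+dL .$$

**A lower bound on $\Sigma$.** There are at most $2k$ times in $I_0\cup I_J$. Each contributes at least $\log(\delta/(T+\delta))\ge-L$.

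Consider any other time $t<T$. We must have $\Delta_t>\rho_J$. Otherwise, since $t\notin I_J$, inequality (11) would give $\operatorname{diam}(\mathcal W_t)\le2m_tR_t\le60T\rho_J\le\epsilon$. So $\rho_j/2<\Delta_t\le\rho_j$ for some $j<J$.

Let $n_t$ be the number of sets $I_0,\dots,I_J$ that contain $t$. Let $j'\le j$ be the largest index with $t\notin I_{j'}$, which exists because $t\notin I_0$. Then $j-j'\le n_t$, and (11) applies at scale $j'$. Hence
$$r_t+\delta\le\frac{2^{n_t}\rho_j(150\|g_t\|+1)}{\sqrt k},\qquad \ell_t(w^*)\ge\frac{|Z_t|\rho_j}{2}.$$
So time $t$ contributes at least $\log(\sqrt k/2)-Y_t-n_t\log2$.

By (12), $\sum_tn_t\log2\le2kL$. Using (13) and $\log(\sqrt k/2)\le L$, we obtain
$$\Sigma\ge T\log\frac{\sqrt k}{2C_0\sqrt d}-6kL .$$

**Conclusion.** Choose $c_1$ so that $\sqrt k\ge4eC_0\sqrt d$. The two bounds on $\Sigma$ then give $T\le7kL=700c_1d\log(2T^4/\epsilon)$. This is false for $T=\lceil Cd\log(d/\epsilon)\rceil$ once $C$ is a sufficiently large absolute constant. Therefore $\operatorname{diam}(\mathcal W_T)\le\epsilon$. Both $x_T$ and $w^*$ lie in $\mathcal W_T$, which completes the proof. ∎
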